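\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\bt}{\bar\theta}

\begin{document}
\begin{frontmatter}
\title{The worst-case constant of a second order dynamical system for maximal comonotone inclusions: sharp order, and exact values in three parameter ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tan, Hu and Fang solve a maximal comonotone inclusion by the system $\ddot x+\frac{\alpha}{t}\dot x+\frac{d}{dt}\A_\eta x+\frac{\beta}{t}\A_\eta x=0$, where $\beta>1$ and $\alpha\ge\beta+1$. We study the smallest constant $C(\alpha,\beta)$ such that every trajectory started at $t=0$ satisfies $t\|\A_\eta x(t)\|\le C(\alpha,\beta)\|x(0)-x^*\|$ for every zero $x^*$. For all admissible parameters, $C(\alpha,\beta)^2$ is within absolute factors of $\alpha^3/(\beta(\alpha-\beta))$. We prove the exact formula $C(\alpha,\beta)=\max_{t>0}t\,|{}_1F_1(\beta;\alpha;-it)|$ in three ranges: $\alpha=\beta+1\le3$; $\alpha/2\le\beta\le\alpha-20$; and $\epsilon\le\beta/\alpha\le1-\epsilon$ with $\alpha$ large in terms of $\epsilon$. In these ranges no operator is worse than a rotation of the plane. A nonlinear example shows that the formula fails near $(\alpha,\beta)=(3,1)$. For the discrete algorithm, with its counter started at $\alpha$, the worst-case constant converges to the same exact value in the three ranges.
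\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Hs$ be a real Hilbert space. We are concerned with worst-case guarantees for the inclusion problem
\begin{equation}
0\in\A(x),
\end{equation}
where $\A:\Hs\to2^{\Hs}$ is maximal $\rho$-comonotone and has a zero $x^*$.

When $\A$ is monotone, some guarantees are known exactly. Br\'ezis and Lions \cite{BL} bound the residual of the proximal point algorithm by $O(k^{-1/2})$. Gu and Yang \cite{GY} find its worst case by the performance estimation method of \cite{DT}, and show that a rotation of the plane attains it. Kim \cite{Kim} and Lieder \cite{Lieder} obtain tight $O(1/k)$ bounds for an accelerated proximal method and for Halpern's iteration, and Park and Ryu \cite{PR} prove that these methods are optimal. The inertial methods of Maing\'e \cite{Mainge}, Tran-Dinh \cite{TD} and Bo\c t and Nguyen \cite{BN} achieve $o(1/k)$ on each individual problem, and contain parameters that the user has to choose.

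In continuous time, Attouch and Peypouquet \cite{AP} use a Yosida parameter that grows like $t^2$. Tan, Hu and Fang \cite{THF} keep this parameter fixed and treat comonotone operators by the system
\begin{equation}\label{DS}
\ddot x(t)+\frac\alpha t\dot x(t)+\dot\mu(t)+\frac\beta t\mu(t)=0,\qquad \mu(t)=Mx(t),
\end{equation}
with $M=\A_\eta$. Their main theorem states that $\|\mu(t)\|=o(1/t)$ if $\beta>1$ and $\alpha\ge\beta+1$, and their experiments show that the choice of $\beta$ matters. For monotone Lipschitz $M$, the case $\beta=\alpha/2$ is the Fast OGDA system \cite{BCN} without time scaling. The case $\beta=1$ is the anchored flow, for which Suh, Park and Ryu \cite{SPR} give the bound $2\|x(0)-x^*\|/t$ when $\alpha=2$.

A little-$o$ rate gives no guarantee at a prescribed time and does not compare two choices of parameters. We therefore ask for the smallest constant in
\begin{equation}\label{def}
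\|\mu(t)\|\le \frac{C(\alpha,\beta)}{t}\,\|x(0)-x^*\|\qquad(t>0).
\end{equation}
We start at $t=0$, where the equation determines the initial velocity, so that the bound involves only the initial distance. The closest earlier work is that of Bo\c t, Chenchene and Fadili \cite{BCF}. For $1<\beta<\alpha-1$, the energy in the proof of their Theorem 2.2 gives
\begin{equation}\label{old}
C(\alpha,\beta)^2\le\frac{(\alpha-1)^2(\alpha-2)^2}{(\beta-1)(\alpha-\beta-1)}.
\end{equation}
We know of no better bound, and of no earlier exact value with $\beta>1$.

A rotation of the plane shows that $C(\alpha,\beta)$ is at least
\[
K(\alpha,\beta):=\sup_{t>0}\ t\,|{}_1F_1(\beta;\alpha;-it)|,
\]
where ${}_1F_1$ is Kummer's function. Our main result is that $C(\alpha,\beta)=K(\alpha,\beta)$ in each of the following ranges:
\begin{itemize}
\item[(a)] $\alpha=\beta+1$ and $1<\beta\le2$;
\item[(b)] $\alpha/2\le\beta\le\alpha-20$;
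\item[(c)] $\epsilon\le\beta/\alpha\le1-\epsilon$ and $\alpha\ge\alpha_0(\epsilon)$, for any $\epsilon>0$.
\end{itemize}
Range (a) contains the pairs $(2.5,1.5)$ and $(3,2)$ tested in \cite{THF}, for which \eqref{old} is infinite. For instance, $C(3,2)=2.519\ldots$. For Fast OGDA we obtain $C\sim2\sqrt{\alpha/e}$ as $\alpha\to\infty$, whereas \eqref{old} gives $2(\alpha-1)$. We also determine $C$ up to absolute factors for all $\beta>1$, $\alpha\ge\beta+1$, and show that the equality $C=K$ does not hold on this whole region.

Section 2 collects notation and describes the trajectory of the rotation. Section 3 treats the singular initial time. The bounds and the exact formula are proved in Section 4, and Section 5 transfers them to the algorithm of \cite{THF}. Section 6 contains two counterexamples.

\section{Preliminaries}

Unless stated otherwise, we assume
\[
\beta>1,\qquad\alpha\ge\beta+1,\qquad\eta>\max\{-2\rho,0\},\tag{H}
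\]
and we write
\[
a=\alpha-\beta,\qquad p=\beta-1>0,\qquad q=a-1\ge0.
\]
A dot denotes $d/dt$ and \emph{a prime denotes} $t\,d/dt$. We identify $\mathbb R^2$ with $\mathbb C$.

\begin{definition}(See \cite{BMW})
An operator $\A$ is $\rho$-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in\A x$ and $v\in\A y$. It is maximal if it has no proper $\rho$-comonotone extension. Its Yosida regularization is $\A_\eta=\eta^{-1}(Id-(Id+\eta\A)^{-1})$. A single-valued $c$-comonotone map with $c>0$ is called $c$-cocoercive.
\end{definition}

\begin{proposition}(See \cite{BMW} and \cite[Section 2]{THF})\label{bij}
The Yosida regularizations $\A_\eta$ of maximal $\rho$-comonotone operators are exactly the $(\eta+\rho)$-cocoercive maps $M:\Hs\to\Hs$. The graph of $\A$ is $\{(x-\eta Mx,Mx):x\in\Hs\}$, and $\A$ and $M$ have the same zeros.
\end{proposition}

Let $U$ have the beta density proportional to $s^p(1-s)^q$ on $(0,1)$. Euler's integral and Kummer's equation show that
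\[
\phi(t):={}_1F_1(\beta;\alpha;-it)=\mathbb E\,e^{-itU}
\]
solves \eqref{DS} for the rotation $Mx=ix$, with $\phi(0)=1$. Define real functions $r,\theta$ by $\phi'/\phi=-r-it\theta$. Let $(0,T)$ be the largest interval on which $\phi\ne0$ and $r<1$. The function $t|\phi(t)|$ increases there. Hence, if $T<\infty$, then $\phi(T)\neq0$ and $r(T)=1$. Put
\[
\bt=1-\theta,\quad\delta=2\theta-1,\quad\gamma=\frac{r'}r,\quad\zeta=\frac{\theta'}{\theta\bt},\quad\Pi=\frac{t^2\theta\bt}{r}.
\]

\begin{lemma}\label{polar}
For finite $t\in(0,T]$ we have $r>0$, $0<\theta<1$, $|\theta-\beta/\alpha|\le1/\alpha$, and
\begin{gather}
r'=r^2-(\alpha-1)r+t^2\theta\bt,\qquad \theta'=(\beta-r)\bt-(a-r)\theta,\label{rt}\\
\theta''=-(\alpha-2r)\theta'+\delta r',\qquad \gamma'=r\gamma+\Pi(2-\gamma-\delta\zeta),\label{gam}
\end{gather}
with $\Pi=\alpha-1-r+\gamma$. As $t\to0$, $(r,\theta,\gamma,\zeta)\to(0,\beta/\alpha,2,0)$. If $\beta\ge a$, then $\delta\ge0$ and $\theta\ge\beta/\alpha$.
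\end{lemma}

\begin{proof}
The function $f=\phi'/\phi$ satisfies $f'=(1-\alpha-it)f-f^2-i\beta t$. Its real and imaginary parts give \eqref{rt}. Differentiating $\theta'$ and $\Pi$ gives \eqref{gam}. Near zero, $r$ and $\theta$ are even and analytic, with $r=t^2\operatorname{Var}U+O(t^4)$ and $\theta(0)=\mathbb EU=\beta/\alpha$. This gives the limits.

Since $r\le1\le a,\beta$, we have $\theta'\ge-(a-r)\theta$ and $\bt'\ge-(\beta-r)\bt$ while $\theta,\bt>0$. So neither vanishes. Then $r'>0$ wherever $r=0$, so $r$ stays positive. The remaining claims follow by integrating
\[
(t^\alpha|\phi|^2\delta)'=(\beta-a)t^\alpha|\phi|^2,\qquad
\big(t^\alpha(\theta-\beta/\alpha)\big)'=t^\alpha r\delta.\qedhere
\]
\end{proof}

\section{Existence and uniqueness of solutions from $t=0$}

By a trajectory we mean a function $x\in C^1([0,\infty);\Hs)$ that has a locally Lipschitz derivative and satisfies \eqref{DS} almost everywhere. Its restriction to $[t_0,\infty)$, $t_0>0$, is a strong global solution in the sense of \cite{THF}.

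\begin{theorem}\label{exist}
Let $M$ be Lipschitz and $\alpha>\beta\ge1$. For every $x_0$ there is a unique trajectory with $x(0)=x_0$. Uniformly on bounded intervals, it depends continuously on $(\alpha,\beta)$ and on $M$, where operators converge uniformly on bounded sets with a common Lipschitz constant.
\end{theorem}

\begin{proof}
The system reads $\frac d{dt}[t^\alpha(\dot x+\mu)]=at^{\alpha-1}\mu$. It is therefore equivalent to
\[
x(t)=x_0+\int_0^t\Big(-Mx(u)+a\int_0^1s^{\alpha-1}Mx(su)\,ds\Big)du.
\]
If $M$ is $c$-Lipschitz, the right-hand side is a $\frac12$-contraction of $C([0,t_1];\Hs)$ for the norm $\sup_te^{-4ct}\|x(t)\|$. This gives existence, uniqueness and continuous dependence. The fixed point is $C^1$, so the outer integrand is locally Lipschitz.
\end{proof}

Fix $\rho$ and $\eta$. Let $C(\alpha,\beta;t)$ be the supremum of $t\|\A_\eta x(t)\|$ over all Hilbert spaces, all maximal $\rho$-comonotone $\A$, and all trajectories with $\|x_0-x^*\|=1$ for some zero $x^*$. Rescaling space shows that the best constant in \eqref{def} is $\sup_tC(\alpha,\beta;t)$.

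\begin{proposition}\label{scale}
The function $C(\alpha,\beta;\cdot)$ is nondecreasing. Its limit $C(\alpha,\beta)$ is also the best constant in \eqref{def} over all monotone Lipschitz maps $M$ with a zero. In particular, it does not depend on $(\rho,\eta)$, and $C(\alpha,\beta)\ge K(\alpha,\beta)$.
\end{proposition}

\begin{proof}
The trajectory of $hM$ is $x(ht)$. By Proposition \ref{bij}, $C(\alpha,\beta;t)$ is thus the worst residual at time $1$ over all $\frac{\eta+\rho}{t}$-cocoercive maps. These classes increase with $t$ and consist of monotone Lipschitz maps. Conversely, let $M$ be monotone and $c$-Lipschitz. Its Yosida regularization $M_s$ is $s$-cocoercive and $c$-Lipschitz, has the same zeros, and satisfies $\|M_sx-Mx\|\le cs\|Mx\|$. Let $s\to0$ and apply Theorem \ref{exist}. Finally, $Mx=ix$ gives $C\ge K$.
\end{proof}

\section{Worst-case analysis}

In this section $M$ is monotone and Lipschitz, $x^*=0$ and $\|x_0\|=1$. Set $v=t\dot x$ and $w=t(\dot x+\mu)$, so that $w-v=t\mu$. Then \eqref{DS} gives, almost everywhere,
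\begin{equation}\label{basic}
x'=v,\quad w'=-av-pw,\quad \tfrac12(\|v\|^2)'=-q\|v\|^2-\beta\langle v,w\rangle-t^3\langle\dot x,\dot\mu\rangle.
\end{equation}
We use monotonicity only through $\langle x,\mu\rangle\ge0$ and $\langle\dot x,\dot\mu\rangle\ge0$.

\begin{theorem}\label{order}
Under (H),
\[
\frac{\alpha^3}{4a\beta}\le K(\alpha,\beta)^2\le C(\alpha,\beta)^2\le\min\Big\{9\alpha^2,\frac{\alpha(\alpha-1)(\alpha-2)}{pq}\Big\}\le\frac{18\alpha^3}{a\beta},
\]
where the second entry of the minimum is $+\infty$ if $q=0$.
\end{theorem}

\begin{proof}
If $\tilde U$ is an independent copy of $U$, then $|\phi(t)|^2=\mathbb E\cos t(U-\tilde U)\ge1-t^2\operatorname{Var}U$. Hence $K^2\ge1/(4\operatorname{Var}U)=\alpha^2(\alpha+1)/(4a\beta)$.

For the upper bounds, put $z=x+w/a$ and
\[
V=p\|x\|^2+a\|z\|^2,\quad W=a\|v\|^2-\beta\|w\|^2,\quad S=a\|v\|^2+\beta\|w\|^2.
\]
Then $V(0)=\alpha-1$, $W(0)=0$ and
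\begin{equation}\label{Smu}
\alpha S=\|av+\beta w\|^2+a\beta t^2\|\mu\|^2.
\end{equation}
By \eqref{basic}, $z'=p(x-z)$ and
\begin{equation}\label{three}
V'\le-\frac{2p}a\|w\|^2,\quad W'\le2\beta p\|w\|^2-2aq\|v\|^2,\quad S'\le2S-2\|av+\beta w\|^2.
\end{equation}
Moreover, $(\|x\|^2)'\le a(\|z\|^2-\|x\|^2)$ and $(\|z\|^2)'\le p(\|x\|^2-\|z\|^2)$. So $\max\{\|x\|,\|z\|\}$ is nonincreasing, and $\|w\|\le2a$. As $W+a\beta V$ is nonincreasing,
\[
S=W+2\beta\|w\|^2\le a\beta(\alpha-1+8a)\le9a\beta\alpha.
\]
With \eqref{Smu}, this gives $C^2\le9\alpha^2$.

Next let $G=pW+a\beta(\alpha-2)V$, with initial value $G_0=a\beta(\alpha-1)(\alpha-2)$. By \eqref{three}, $G'\le-2pqS$ and $\liminf_{t\to\infty}\|w\|=0$. Since $G\ge-p\beta\|w\|^2$ and $S/t^2$ is nonincreasing,
\[
pq\,S(t)\le2pq\int_0^\infty S(s)\frac{ds}s\le G_0.
\]
This gives the second entry of the minimum. For the last inequality, note that $pq\ge a\beta/4$ if $\min\{a,\beta\}\ge2$, and $a\beta\le2\alpha$ otherwise.
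\end{proof}

To find the exact constant, we construct an energy that is conserved along $\phi$. The two monotonicity inequalities above are the continuous counterparts of those used by Gu and Yang \cite{GY}, whose dual certificate is our model. The main work is to prove that the multipliers are nonnegative.

Assume $T<\infty$ and put $K_0=T|\phi(T)|$. Let $P,B,N,L$ solve on $(0,T]$ the linear system
\begin{equation}\label{adj}
\begin{aligned}
P'&=-mr^2,& B'&=(\alpha-1)B-P-mr,\\
N'&=2pN-m\theta^2,\qquad& L'&=2qL-m\bt^2,
\end{aligned}
\end{equation}
where $m=n/(\theta\bt)$ and $n=aN+\beta L-B$. The terminal values are
\[
P=B=\frac1{\theta\bt},\qquad N=\frac1\bt,\qquad L=\frac1\theta\qquad\text{at }t=T.
\]
Define
\[
\E=P\|x\|^2+2B\langle x,w\rangle+N\|w\|^2+L\|v\|^2,\qquad \nu=P-aB+mr\bt.
\]
Using \eqref{basic} and comparing coefficients, we find along every trajectory
\begin{align}
\E'&=-m\|rx+\bt v+\theta w\|^2-2\nu\langle x,w-v\rangle-2Lt^3\langle\dot x,\dot\mu\rangle,\label{dE}\\
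\E(T)&=\|w-v\|^2+\frac2\theta\langle x,w-v\rangle+\frac1{\theta\bt}\|x+\bt v+\theta w\|^2.\label{ET}
\end{align}
The next lemma solves \eqref{adj} in terms of
\begin{gather*}
g=\frac{K_0^2}{|\phi|^2},\qquad\kappa=B-r(N+L),\qquad\ell=L\theta-N\bt,\\
F=(\alpha-1)B-P,\qquad R=1+\frac{\gamma\kappa-\Pi\zeta\ell}{g}.
\end{gather*}

\begin{lemma}\label{solve}
If $T<\infty$, the following hold on $(0,T]$:
\begin{gather}
\kappa+it\ell=\int_t^T\Big(\frac ts\Big)^{\alpha-1}e^{i\int_t^s\delta(u)du}g(s)\frac{ds}s,\quad
\ell=\int_t^T\Big(\frac ts\Big)^{\alpha-2}\delta(s)\kappa(s)\frac{ds}s,\label{kl}\\
rF+n(t^2\theta\bt-r^2)=pN(r^2+t^2\bt^2)+qL(r^2+t^2\theta^2),\label{ham}\\
N=\theta\Big(\frac{gR}\Pi-\frac\ell\bt\Big),\quad L=\bt\Big(\frac{gR}\Pi+\frac\ell\theta\Big),\quad n=(a-r)N+(\beta-r)L-\kappa,\label{NL}\\
\nu=g-\Big(a-\frac{r\delta}\theta\Big)\kappa-rgR\,\frac{p+\gamma-\zeta\bt}{\Pi}+\frac{r\zeta\bt}{\theta}\,\ell.\label{nu}
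\end{gather}
As $t\to0$, the coefficients of $\E$ converge to those of $K_0^2(pqS+G)/G_0$. In particular, $P\to K_0^2$.
\end{lemma}

\begin{proof}
Along the rotation, $x=\phi$, $v=(-r-it\theta)\phi$ and $w=(-r+it\bt)\phi$. All three terms in \eqref{dE} vanish, so $\E\equiv K_0^2$ by \eqref{ET}. With $\lambda=N\bt^2+L\theta^2$, this reads
\begin{equation}\label{cons}
|\phi|^2\big[P-2rB+r^2(N+L)+t^2\lambda\big]=K_0^2.
\end{equation}
Now take $Mx=i\omega x$. Its triple $(x,v,w)$ at time $t$ is the previous triple at time $\omega t$. By \eqref{dE} and \eqref{ET}, its energy at a fixed time $t$ is $|\omega T\phi(\omega T)|^2+O((\omega-1)^2)$. This is stationary at $\omega=1$, because $r(T)=1$. Thus the derivative of the left side of \eqref{cons} vanishes when $P,B,N,L$ are held fixed, which means
\begin{equation}\label{lam}
t^2\lambda=rg+r'\kappa-t^2\theta'\ell=rgR.
\end{equation}
The rest of the derivative of \eqref{cons} must vanish too:
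\[
P'-2rB'+r^2(N'+L')+t^2(N'\bt^2+L'\theta^2)=0.
\]
Substituting \eqref{adj} gives \eqref{ham}. The formulas for $N,L$ follow from \eqref{lam}, $N\bt=\lambda-\theta\ell$ and $L\theta=\lambda+\bt\ell$. The formula for $n$ follows from the definition of $\kappa$.

By \eqref{rt}, \eqref{adj} and \eqref{cons},
\begin{align*}
\ell'&=2qL\theta-2pN\bt+n\delta+(N+L)\theta'=(\alpha-2)\ell-\delta\kappa,\\
\kappa'&=(\alpha-1)\kappa-P+2rB-(r^2+t^2\theta\bt)(N+L)=(\alpha-1)\kappa-g+t^2\delta\ell.
\end{align*}
Hence $(\kappa+it\ell)'=(\alpha-1-it\delta)(\kappa+it\ell)-g$. Since $\kappa(T)=\ell(T)=0$, we obtain \eqref{kl}. Eliminating $P$ by \eqref{cons} gives
\[
\nu=g-t^2\lambda-\Big(a-\frac{r\delta}\theta\Big)\kappa+\frac r\theta\big[(\beta-r)L-(a-r)\ell\big].
\]
Now \eqref{nu} follows from \eqref{NL}, \eqref{lam} and $(\beta-r)\bt/\theta=a-r+\zeta\bt$.

As $\alpha>2$, dominated convergence in \eqref{kl}, in the variable $s/t$, shows that $\kappa$ and $\ell$ have limits at $0$. By \eqref{NL}, so do $N,L,B$, and $P\to K_0^2$ by \eqref{cons}. The derivatives in \eqref{adj} then converge as $\log t\to-\infty$, so their limits are zero. The limit therefore solves the stationary system with $r=0$ and $\theta=\beta/\alpha$. In that system $L$ determines $m,N,B,P$ in turn, and the solutions are the multiples of
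\[
(P,B,N,L)=\big(G_0,\ a\beta(\alpha-2),\ \beta^2q,\ a^2p\big).
\]
These are the coefficients of $pqS+G$.
\end{proof}

\begin{lemma}\label{verify}
If $T<\infty$ and $m,\nu\ge0$ on $(0,T]$, then $L>0$ and $C(\alpha,\beta)=K(\alpha,\beta)=K_0$.
\end{lemma}

\begin{proof}
We have $(t^{-2q}L)'\le0$ and $L(T)>0$, so $L>0$. By \eqref{dE} and \eqref{ET}, every trajectory satisfies $T^2\|\mu(T)\|^2\le\E(T)\le\E(0+)=K_0^2$. Replacing $M$ by $hM$ gives the same bound at time $hT$. Hence $C\le K_0\le K\le C$.
\end{proof}

\begin{theorem}\label{exact}
For every $\epsilon>0$ there is $\alpha_0(\epsilon)$ such that, in each of the ranges (a), (b), (c), we have $T<\infty$, $m,\nu\ge0$, and
\[
C(\alpha,\beta)=\max_{t>0}\ t\,|{}_1F_1(\beta;\alpha;-it)|=T|\phi(T)|.
\]
In range (c), $C(\alpha,\beta)^2=\dfrac{\alpha^3}{e\,\beta(\alpha-\beta)}\big(1+O_\epsilon(1/\alpha)\big)$.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma \ref{verify}.

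\medskip
\noindent\textbf{Range (a).} Here $a=1$, $q=0$, $0<p\le1$ and $\phi(t)=\beta\int_0^1s^pe^{-its}ds$.

\emph{Step 1: $T\le2\pi$ and $\ell\ge0$.} Concavity of $s^p$ gives $\operatorname{Re}\phi(2\pi)\le0$. Also $\phi'=\beta(e^{-it}-\phi)$. So $T>2\pi$ would imply $r(2\pi)=\beta(1-\operatorname{Re}(1/\phi(2\pi)))>1$, which is impossible. Next, for $0<t<2\pi$,
\[
\operatorname{Re}\big(e^{it/2}\phi(t)\big)=\beta\int_0^{1/2}\big[(\tfrac12+s)^p+(\tfrac12-s)^p\big]\cos(ts)\,ds>0,
\]
because the bracket is positive and nonincreasing. The continuous argument of $e^{it/2}\phi(t)$ is $-\frac12\int_0^t\delta(u)du$. Thus $\int_0^T\delta(u)du\le\pi$. Since $\delta\ge0$, the first formula in \eqref{kl} gives $\ell\ge0$.

\emph{Step 2: two bounds for the rotation.} Put $Q=r^2+t^2\bt^2$ and $\Delta=t^2\theta\bt-r^2$, so that $\theta Q=r^2+\bt\Delta$. Along the rotation, the quantity $Y=|w|^2+2\langle x,w\rangle=|\phi|^2(Q-2r)$ satisfies $Y'=-\beta Y+(1-p)|w|^2$ and $Y(0)=0$. Hence $Q\ge2r$. Lemma \ref{polar} gives $\theta\ge\beta\bt$, and so
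\[
\Delta\ge\beta(2r-r^2)-r^2=pr^2+2\beta r(1-r)>pr^2\qquad\text{on }(0,T).
\]

\emph{Step 3: $m>0$.} Identity \eqref{ham} becomes $rF=pNQ-n\Delta$. Hence, by \eqref{adj},
\[
n'=\chi n-\frac{p(Q-2r)}r\,N,\qquad N'=2pN-\frac\theta\bt\,n,
\]
with $\chi$ continuous on $(0,T]$. The off-diagonal coefficients are nonpositive, so this system preserves positivity backward in time. As $n(T)=p/\theta>0$ and $N(T)>0$, we get $m>0$. It follows that $P>0$. Also $F>0$, since $F'=\beta F-mr(\beta-r)$ and $F(T)>0$. Thus $B=(F+P)/\beta>0$.

\emph{Step 4: $\nu\ge0$.} Let $D=P-B$. Then $F=pB-D$, $D(T)=0$ and $\nu=D+mr\bt$. Suppose that $D\le0$ at some $t<T$. From $\ell\ge0$ we have $B+n=N+\beta L\ge N(1+p\bt)/\theta$. Therefore
\[
n\Delta=pNQ-rF\le p(B+n)\frac{r^2+\bt\Delta}{1+p\bt}-prB.
\]
Rearranging and using $r^2\le r$ gives
\[
n(\Delta-pr^2)\le pB\big(r^2-r+\bt(\Delta-pr)\big)\le pB\bt(\Delta-pr^2).
\]
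By Step 2, $m\le pB/\theta\le2pB$. Consequently
\[
D'=D-pB+mr(1-r)\le-pB/2<0.
\]
So $D$ decreases strictly from this time on, contradicting $D(T)=0$. Hence $D\ge0$ and $\nu\ge0$.

\medskip
For the other two ranges put $j=\alpha-3$ and, once $T<\infty$ is known, $\sigma=\log(T/t)$. Since $g'=2rg\le2g$, formula \eqref{kl} gives
\begin{equation}\label{small}
\frac{|\kappa|}g\le\frac{1-e^{-j\sigma}}j,\qquad\frac{|\ell|}g\le\frac1{j(j-1)}.
\end{equation}

\noindent\textbf{Range (b).} Here $\beta\ge a\ge20$, $j\ge37$ and $0\le\delta\le\theta$. We first show that
\begin{equation}\label{box}
1.89\le\gamma\le2.06,\qquad0\le\zeta\le0.109,\qquad\bt\ge\frac{19}{j+1}.
\end{equation}
The bounds on $\gamma$ hold near $0$. As long as they hold, \eqref{gam} gives $\theta'\ge0$. Thus $\delta$ is nondecreasing, and \eqref{gam} also gives $\theta'\le2.06\,\delta/(\alpha-2)$. From $\theta'\ge0$ and \eqref{rt},
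\[
\bt\ge\frac{a-r}{\alpha-2r}\ge\frac{a-1}{\alpha-2}\ge\frac{19}{j+1}.
\]
Hence $\zeta\le2.06/19<0.109$. At $\gamma=2.06$ we have $\gamma'\le2.06-0.06\cdot40<0$, and at $\gamma=1.89$ we have $\gamma'>0$. This proves \eqref{box}. In particular, $T<\infty$ and $r\le e^{-1.89\sigma}$.

Now $\Pi\le j+4.06$, so \eqref{small} and \eqref{box} give
\[
|R-1|\le\frac{2.19}j,\qquad\frac R\Pi\ge\frac{0.84}j,\qquad\frac{|\ell|}{g\theta}\le\frac{|\ell|}{g\bt}\le\frac{0.06}j.
\]
By \eqref{NL}, $L>0$ and $N\ge0.39g/j$. Therefore $n\ge19N-g/j>0$.

To estimate $\nu$, use $\Pi\ge j+1+\gamma$ and $\beta\ge\alpha/2$:
\[
jR\,\frac{p+\gamma}\Pi\le(j+2.19)\frac{\beta+1.06}{j+3.06}\le\beta+0.63.
\]
The last term of \eqref{nu} is at most $0.01rg/j$ in absolute value. Hence
\[
\frac{j\nu}g\ge j-a(1-e^{-j\sigma})-(\beta+0.7)r\ge(\beta+0.7)(1-r)+20e^{-j\sigma}-3.7.
\]
Put $y=0.945j\sigma$. The first term on the right is at least $\frac{j+4.4}2(1-e^{-2y/j})$. For $y\le3.7$, this is at least $y(1+4.4/j)(1-y/j)\ge y$. By monotonicity it is at least $3.7$ for $y\ge3.7$. Finally,
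\[
y+20e^{-y/0.945}\ge0.945(1+\log20)>3.7.
\]
So $\nu>0$ in both cases.

\medskip
\noindent\textbf{Range (c).} Implied constants depend only on $\epsilon$, and $\alpha$ is large. Lemma \ref{polar} gives $\theta,\bt\ge\epsilon/2$. As long as $1\le\gamma\le3$, the first equation in \eqref{gam} gives $|\theta'|\le3/(\alpha-2)$, so $\zeta=O(1/\alpha)$. The second equation then pushes $\gamma$ toward $2$ whenever $|\gamma-2|$ exceeds a suitable multiple of $1/\alpha$. Thus $\gamma=2+O(1/\alpha)$ throughout, $T<\infty$ and $r\le e^{-\sigma}$.

By \eqref{small}, $R=1+O(1/\alpha)$. Hence \eqref{NL} gives $n/g=2\theta\bt+O(1/\alpha)>0$, and \eqref{nu} gives
\[
\frac{j\nu}g\ge\beta(1-r)+ae^{-j\sigma}-O(1)\ge\epsilon\alpha\big(1-e^{-\sigma}+e^{-\alpha\sigma}\big)-O(1).
\]
Splitting at $\sigma=\log\alpha/(2\alpha)$ shows that the bracket is at least $\log\alpha/(4\alpha)$. So $\nu>0$ for large $\alpha$. The asymptotic formula follows from
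\[
T^2=\frac{\Pi}{\theta\bt}\Big|_{t=T}=\frac{\alpha^3}{a\beta}\big(1+O(1/\alpha)\big),\quad
\log|\phi(T)|^2=-2\int_0^1\frac{dr}\gamma=-1+O(1/\alpha).\qedhere
\]
\end{proof}

\begin{remark}
For the pair $(3,2)$ used in \cite{THF}, Theorem \ref{exact} gives
\[
C(3,2)=2\max_{t>0}\Big(1-\frac{2\sin t}t+\frac{2-2\cos t}{t^2}\Big)^{1/2}=2.519\ldots
\]
For Fast OGDA with $\alpha\ge40$, put $b=(\alpha-1)/2$. In terms of the Bessel function $J_b$,
\[
C(\alpha,\alpha/2)=\max_{s>0}\ 2s\,\Gamma(b+1)(2/s)^b|J_b(s)|.
\]
Along every ray $\beta/\alpha=\text{const}\in(0,1)$, the bound on $C$ from \eqref{old} is too large by a factor asymptotic to $\sqrt{e\alpha}$.
\end{remark}

\section{A discrete algorithm}

We start the counter of the algorithm in \cite{THF} at $\alpha$, where its momentum coefficient vanishes. After reindexing, it reads, for $k\ge0$,
\begin{equation}\label{alg}
\left\{\begin{aligned}
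x_k&=\Big(1-\frac1{\eta+1}\Big)y_k+\frac1{\eta+1}\big(Id+(\eta+1)\A\big)^{-1}y_k,\\
y_{k+1}&=x_k+\frac k{k+\alpha}(x_k-x_{k-1})+\frac{k+a}{k+\alpha}(y_k-x_k),
\end{aligned}\right.
\end{equation}
with $y_0$ given and $x_{-1}=x_0$. The first line is equivalent to $x_k=(Id+\A_\eta)^{-1}y_k$, so $\mu_k:=y_k-x_k=\A_\eta x_k$. Let $C_k(\alpha,\beta)$ be the supremum of $k\|\mu_k\|$ over all Hilbert spaces, all maximal $\rho$-comonotone $\A$, and all $y_0$ with $\|y_0-x^*\|=1$ for some zero $x^*$.

Take $x^*=0$ and $\|y_0\|=1$. Put $\hat v_k=x_k-x_{k-1}$, $\hat w_k=\hat v_k+\mu_k$, $z_k=y_k+k\hat w_k/a$ and
\begin{gather*}
V_k=p\|y_k\|^2+a\|z_k\|^2,\qquad s_k=a\|\hat v_k\|^2+\beta\|\hat w_k\|^2,\\
W_k=k\big[a(k+\beta)\|\hat v_k\|^2-\beta(k+a)\|\hat w_k\|^2\big],\qquad\tau_k=2k+\alpha-1.
\end{gather*}

\begin{lemma}\label{disc}
For $k\ge1$ we have $\|y_k\|\le1$, $(k+\alpha-1)\|\hat w_k\|\le2a$, $s_k\le s_{k-1}$, and
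\[
V_k-V_{k-1}\le-\frac pa\tau_k\|\hat w_k\|^2,\qquad W_k-W_{k-1}\le\tau_k\big(\beta p\|\hat w_k\|^2-aq\|\hat v_k\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $d_k=(a\hat v_k+\beta\hat w_k)/(k+\alpha)$. The map $y_k\mapsto x_k$ is nonexpansive and fixes $0$. With \eqref{alg}, this gives $\|x_k\|\le\|y_k\|$ and
\begin{equation}\label{step}
\hat w_{k+1}=\hat w_k-d_k,\qquad y_{k+1}-y_k=\hat v_k-d_k,\qquad\|\hat v_{k+1}\|\le\|\hat v_k-d_k\|.
\end{equation}
Thus $s_{k+1}\le s_k-(2k+\alpha)\|d_k\|^2$. The inequality for $W$ follows from \eqref{step} and the identity
\[
W_k=(k+\alpha)\big[a(k+a)\|\hat v_k-d_k\|^2-\beta(k+\beta)\|\hat w_k-d_k\|^2\big].
\]
Next,
\[
z_k=x_k+\frac{k+\alpha}a\hat w_{k+1},\quad y_{k+1}=x_k+\hat w_{k+1},\quad z_{k+1}=x_k+\frac{k+1+a}a\hat w_{k+1}.
\]
So $y_{k+1}$ and $z_{k+1}$ lie on the segment $[x_k,z_k]$. By induction all these points lie in the unit ball, which also gives the bound on $\hat w$. Finally, $py_{k+1}+az_{k+1}=px_k+az_k$. Using
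\[
(\alpha-1)(p\|y\|^2+a\|z\|^2)=\|py+az\|^2+pa\|y-z\|^2,
\]
we obtain $V_{k+1}=p\|x_k\|^2+a\|z_k\|^2-\frac pa\tau_{k+1}\|\hat w_{k+1}\|^2$.
\end{proof}

\begin{theorem}\label{dthm}
Under (H), the following hold.
\begin{itemize}
\item[(i)] For every $k\ge1$, $C_k(\alpha,\beta)$ satisfies the upper bounds on $C(\alpha,\beta)$ in Theorem \ref{order}. Moreover, $\liminf_kC_k(\alpha,\beta)\ge K(\alpha,\beta)$.
\item[(ii)] In the ranges (a), (b), (c), $\lim_kC_k(\alpha,\beta)=K(\alpha,\beta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{disc}, $W_k+a\beta V_k$ is nonincreasing, so
\begin{equation}\label{bdd}
k(k+\beta)s_k=W_k+\beta k(2k+\alpha)\|\hat w_k\|^2\le a\beta(\alpha-1+8a).
\end{equation}
The sequence $G_k=pW_k+a\beta(\alpha-2)V_k$ starts at the same $G_0$ as before and satisfies $G_k-G_{k-1}\le-pq\tau_ks_k$. Since $\sum_kk\|\hat w_k\|^2<\infty$, we have $\limsup_kG_k\ge0$. As $s_k$ is nonincreasing and $\tau_1+\dots+\tau_k=k(k+\alpha)$, summation gives
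\begin{equation}\label{stat}
pq\,k(k+\alpha)s_k\le G_0\qquad\text{and}\qquad pq\,k(k+\alpha)s_k+G_k\le G_0.
\end{equation}
The upper bounds now follow from $a\beta\|\mu_k\|^2\le\alpha s_k$.

For the lower bound, fix $t>0$ and a horizon $\bar k$. On $\mathbb C$ take $y_0=1$ and
\begin{equation}\label{worst}
\A x=\frac{x}{\rho-i\bar k/t},
\end{equation}
which is maximal $\rho$-comonotone. Then $\mu_k=\xi y_k$ with $\xi=(1+\eta+\rho-i\bar k/t)^{-1}$. We claim that $y_k=\mathbb E(1-\xi U)^k$. Integration by parts gives $\mathbb E[U(1-U)\frac{df}{dU}+(\beta-\alpha U)f]=0$. For $f=(1-\xi U)^k$ this is the recurrence
\[
(k+\alpha)y_{k+1}=(k+a)y_k+(1-\xi)\big[(k+\beta)y_k-ky_{k-1}\big],
\]
which is \eqref{alg}. As $\bar k\to\infty$ we have $\bar k\xi\to it$, so $\bar k|\mu_{\bar k}|\to t|\phi(t)|$.

(ii) All error terms below are uniform in the operator and the initial point. Put $v_k=k\hat v_k$ and $w_k=k\hat w_k$. These vectors are bounded by \eqref{bdd}. By \eqref{step},
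\begin{gather*}
y_{k+1}=y_k+\frac{v_k}k+O(k^{-2}),\qquad w_{k+1}=w_k-\frac{av_k+pw_k}k+O(k^{-2}),\\
\|v_{k+1}\|^2\le\|v_k\|^2-\frac2k\big(q\|v_k\|^2+\beta\langle v_k,w_k\rangle\big)+O(k^{-2}).
\end{gather*}
Also $\langle y_k,w_k-v_k\rangle=k\langle y_k,y_k-x_k\rangle\ge0$.

Fix $h\in(0,1)$ and a horizon $\bar k$, and let $k_0=\lceil h\bar k\rceil$. Let $\E_k$ be the form $\E$, with coefficients taken at time $kT/\bar k$, evaluated at $(y_k,v_k,w_k)$. The coefficients are smooth on $[hT,T]$, and $m,\nu,L\ge0$. The computation leading to \eqref{dE} therefore gives $\E_{k+1}\le\E_k+O_h(k^{-2})$ for $k_0\le k<\bar k$. By \eqref{ET},
\[
\bar k^2\|\mu_{\bar k}\|^2\le\E_{\bar k}\le\E_{k_0}+O_h(1/\bar k).
\]
By the second inequality in \eqref{stat}, the form $pqS+G$ at $(y_k,v_k,w_k)$ is at most $G_0+O(1/k)$. The last assertion of Lemma \ref{solve} then gives $\E_{k_0}\le K_0^2+c(h)+O_h(1/\bar k)$, where $c(h)\to0$ as $h\to0$. Let $\bar k\to\infty$, then $h\to0$, and use (i).
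\end{proof}

\begin{remark}
The upper bounds use only that $y_k\mapsto x_k$ is nonexpansive and has a fixed point. So Theorem \ref{dthm} also holds for the generalized fast Krasnoselskii--Mann method \cite[Algorithm 1]{BCF} over all such maps, with $\theta=\beta$ and $\sigma=\alpha$ in the notation used there. Up to orientation, both test operators of \cite[Section 6]{THF} belong to the family \eqref{worst}.
\end{remark}

\section{Examples}

The first example shows that Theorem \ref{exact} cannot be extended to all parameters satisfying (H).

\begin{example}
If $(\alpha,\beta)$ satisfies (H) and is close enough to $(3,1)$, then $C(\alpha,\beta)>K(\alpha,\beta)$. A piecewise linear monotone map of the plane witnesses the gap.
\end{example}

\begin{proof}
First take $(\alpha,\beta)=(3,1)$. Then $\phi(t)=2(1-it-e^{-it})/t^2$ and
\[
t^2|\phi(t)|^2=4\big(1-\operatorname{Re}(e^{it}\phi(t))\big).
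\]
This exceeds $4$ at $t=\pi$ and tends to $4$ at infinity. So it attains its maximum at some $t_*$ with $\operatorname{Re}(e^{it_*}\phi(t_*))<0$. Choose $t_1\in(0,t_*)$ such that $\operatorname{Re}(e^{i(t_*-t)}\phi(t_*))<0$ on $[0,t_1]$, and choose $c$ with $\max_{[t_1,t_*]}|\phi|<c<1$. For $h>0$ let
\[
Mx=ix+hf(x),\qquad f(x)=\max\{\operatorname{Re}x-c,0\}.
\]
This map is monotone and Lipschitz, and $M0=0$. With $x_0=1$, the system integrates to $\dot x+Mx=2(1-x)/t$. Variation of constants gives, as $h\to0$,
\[
|x(t_*)|^2=|\phi(t_*)|^2-2h\int_0^{t_*}\frac{t^2}{t_*^2}\operatorname{Re}\big(e^{i(t_*-t)}\phi(t_*)\big)f(\phi(t))\,dt+o(h).
\]
The function $f\circ\phi$ is positive near $0$ and vanishes on $[t_1,t_*]$, so the integral is negative. For small $h$ we also have $f(x(t_*))=0$. Hence $t_*|Mx(t_*)|>K(3,1)$.

By Theorem \ref{exist} and Proposition \ref{scale}, it remains to show that $K(\alpha,\beta)\to K(3,1)$ as $(\alpha,\beta)\to(3,1)$ under (H). The derivative of the density of $U$ is
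\[
c_{\alpha,\beta}\big[ps^{p-1}(1-s)^q-qs^p(1-s)^{q-1}\big],\qquad c_{\alpha,\beta}\to2.
\]
The first term in the bracket has $L^1$ norm at most $1$, and the second converges to $1$ in $L^1$. Integration by parts gives $t|\phi(t)|\le2+4/t+o(1)$, uniformly in $t$. Since $K(3,1)>2$ and $\phi$ converges locally uniformly, the claim follows.
\end{proof}

The second example concerns the line $\alpha=\beta+1$, which contains range (a). The estimate $\int^\infty t\|\mu(t)\|^2dt<\infty$ is stated on this line in \cite[Theorem 4.1(i)]{THF}, but its proof uses $\alpha-\beta-1>0$. We have not relied on it, and it is false there. The idea of testing this line with a rotation is from \cite[Section 2.2]{BCF}.

\begin{example}
If (H) holds with $\alpha=\beta+1$, there are a maximal $\rho$-comonotone linear operator on $\ell^2(\mathbb C)$ and a trajectory with $\int_1^\infty t\|\mu(t)\|^2dt=\infty$.
\end{example}

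\begin{proof}
Integration by parts and the Riemann--Lebesgue lemma give $t|\phi(t)|\to\beta$. Thus $\int_0^\infty t|\phi|^2dt=\infty$. Let $I_k$ be the value of $\int_0^\infty t|\mu|^2dt$ for the scalar $M_k=(\eta+\rho-ik)^{-1}$ and $x_0=1$. This integral is unchanged if $M_k$ is replaced by $kM_k$, which tends to $i$. By Fatou's lemma, $I_k\to\infty$. Take $\A_\eta=\operatorname{diag}(M_k)$, which is $(\eta+\rho)$-cocoercive, and choose $x_0\in\ell^2(\mathbb C)$ with $\sum_kI_k|x_{0,k}|^2=\infty$.
\end{proof}

\section{Concluding remarks}

The results give a rule for choosing the parameters when the worst case matters. For large $\beta$, the choice $\alpha=\beta+1$ has a constant of order $\beta$. By Theorem \ref{order}, a nearly optimal $\alpha$ keeps $\beta/\alpha$ away from $0$ and $1$. Theorem \ref{exact} then gives
\[
\inf_{\alpha\ge\beta+1}C(\alpha,\beta)\sim\sqrt{\frac{27\beta}{4e}}\qquad(\beta\to\infty),
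\]
and $\alpha=3\beta/2$ is asymptotically optimal. In the same way, for a given large $\alpha$ the Fast OGDA choice $\beta=\alpha/2$ is asymptotically optimal.

Outside the ranges (a)--(c) we have determined $C(\alpha,\beta)$ only up to absolute factors. The full set of parameters for which $C=K$ remains open, including the case $\beta=\alpha/2$ with $2<\alpha<40$. So does the exact value of $C_k$ at a finite step.

\end{document}
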